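# Exact minimax rates for function derivatives of ergodic processes under pairwise dependence conditions and limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a derivative of order $|\mathbf s|$ of a density on $\mathbb R^p$, or of its product with a smooth regression function. The data form a stationary ergodic process whose conditional densities have $|\mathbf s|+k$ uniformly bounded derivatives, and the response satisfies conditional moment assumptions. We first impose the square summability condition of Bouzebda, Chaouch and Didi Biha (2022), with the filtration starting at the first observation, as they define it. The minimax rate is then $n^{-k/(4k+2|\mathbf s|+p)}$ at a point and in $L^2$ on a cube, and $n^{-k/(4k+2|\mathbf s|+3p)}$ uniformly on the cube. These rates are slower than the ones they state. If the filtration contains the infinite past, there is no rate at all. We next suppose that any $w$ observations are independent. For $1\le u=\lfloor w/2\rfloor\le\log n$, the uniform minimax rate is $(u/n)^{k/(2k+2|\mathbf s|+p+p/u)}$, so the classical uniform rate requires $w$ to be at least of order $\log n$. We also obtain the order of the minimax deviation probabilities, lower bounds along a single process and, apart from a boundary case, the range of bandwidths that gives asymptotic normality.

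**Keywords** Function derivative · Kernel estimation · Minimax lower bound · Ergodic process · Projective condition · Pairwise independence

## 1 Introduction

For independent data, kernel estimators of density derivatives have been well understood since Schuster (1969) and Silverman (1978). Suppose that the derivative of order $|\mathbf s|$ has $k$ further bounded derivatives, and put $\nu=2|\mathbf s|+p$. The best rate is then $n^{-k/(2k+\nu)}$ at a point and $(\log n/n)^{k/(2k+\nu)}$ uniformly; see Khas'minskii (1978) and Stone (1980, 1983).

The classical uniform behaviour of kernel estimators persists under restrictions on the influence of the entire past. We refer to Hansen (2008) for mixing sequences, and to Wu et al. (2010) and Liu and Wu (2010) for functions of independent innovations. Hall and Hart (1990) found slower rates for moving averages with long memory. Another line of work restricts only the bivariate laws, as in the variance calculations of Castellana and Leadbetter (1986) and the upper bounds of Johannes and Subba Rao (2007).

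Bouzebda et al. (2022), abbreviated BCD below, seek a uniform rate, a central limit theorem and an integrated error bound for derivative estimators without any mixing assumption. They suppose that the process is ergodic, that its conditional densities are smooth, and that certain projections of these densities are square summable. With their filtration the last condition involves only bivariate laws, whereas the smoothness condition involves the whole observed past and permits martingale arguments.

We determine what can be achieved under such hypotheses, by any estimator. The rates stated in BCD turn out to be unattainable. Their estimator, with a kernel of suitable order and the usual bandwidth, is nevertheless minimax optimal. A stronger summability condition restores the pointwise and integrated rates, and we find the exponent at which this happens. The uniform rate cannot be restored in this way. It is missed by a power of $n$ even when all the projections vanish, and indeed when any fixed number of observations are independent. We are not aware of earlier minimax lower bounds that exhibit these effects, with or without smooth conditional densities.

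The closest constructions come from the study of limited independence. Janson (1988), Bradley (1989) and Bradley and Pruss (2009) gave stationary counterexamples to the central limit theorem. Bun and Steinke (2015) bounded from below the tails of sums of $w$-wise independent signs, and Knudsen and Stöckel (2015) did so for the largest bucket in hashing. These results concern particular statistics. We have to defeat all estimators while keeping every conditional density smooth. For this we place, in each small cube, a sequence of signs that is $w$-wise independent, is almost unpredictable, and occasionally imitates a biased coin for a long time. Lemma 2 builds such signs with known tools: duality (Benjamini et al. 2012), its combination with hypercontractivity (O'Donnell and Zhao 2018), and smoothing by noise (Derksen et al. 2024).

Section 2 fixes the notation and Section 3 states the results. Section 4 compares them with BCD, and Section 5 lists what remains open. The proofs are collected in Section 6.

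## 2 Problem formulation and estimation

Let $(\mathbf X_i,\mathbf Y_i)$ be a strictly stationary ergodic process in $\mathbb R^p\times\mathbb R^q$. Fix a measurable function $\psi:\mathbb R^q\to\mathbb R$ that is not zero almost everywhere, a multi-index $\mathbf s$ and an integer $k\ge1$. Put
$$\ell=|\mathbf s|+k,\qquad \nu=2|\mathbf s|+p .$$
Let $f$ be the density of $\mathbf X_1$ and $m(\mathbf x)=\mathbb E(\psi(\mathbf Y_1)\mid\mathbf X_1=\mathbf x)$. As in BCD, the target is
$$\theta=D^{\mathbf s}(mf).$$
The choice $\psi\equiv1$ gives the density derivative.

Let $\mathbf J=[0,1]^p$ and fix $\mathbf x_0\in\mathbf J$. We use three losses, indexed by $\star\in\{0,2,\infty\}$:
$$|F|_0=|F(\mathbf x_0)|,\qquad |F|_2=\Big(\int_{\mathbf J}F^2\Big)^{1/2},\qquad |F|_\infty=\sup_{\mathbf J}|F| .$$
We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable and $\|F\|_{C^\ell}=\max_{|\mathbf t|\le\ell}\sup_{\mathbb R^p}|D^{\mathbf t}F|$. An infimum over $T_n$ runs over all estimators based on the first $n$ pairs.

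### 2.1 Kernel-type estimation

Let $K$ be a $C^\infty$ kernel supported in $[-1,1]^p$, with integral one and vanishing moments of orders $1,\dots,k-1$. For $k\le2$ it may be a symmetric probability density. The estimator of BCD is
$$\widehat\theta_{n,b}(\mathbf x)=\frac1{nb^{p+|\mathbf s|}}\sum_{i=1}^n\psi(\mathbf Y_i)\,(D^{\mathbf s}K)\Big(\frac{\mathbf x-\mathbf X_i}{b}\Big).$$
Their $h_n$ corresponds to $b^p$.

## 3 Assumptions and minimax properties

As in BCD, let $\mathcal G_i=\sigma((\mathbf X_j,\mathbf Y_j):1\le j\le i)$, so that $\mathcal G_0$ is trivial. Let $\mathcal S_i=\mathcal G_i\vee\sigma(\mathbf X_{i+1})$ and $\mathcal P_1\xi=\mathbb E(\xi\mid\mathcal G_1)-\mathbb E(\xi\mid\mathcal G_0)$. We consider the following conditions.

**(A.1)** For every $i\ge1$, $\mathbf X_i$ has a conditional density $f_i$ given $\mathcal G_{i-1}$, and $\|f_i\|_{C^\ell}\le L$ almost surely.

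**(A.2)** For every $i\ge1$ and $j\ge2$,
$$\mathbb E(\psi(\mathbf Y_i)\mid\mathcal S_{i-1})=m(\mathbf X_i),\quad \mathbb E(\psi^2(\mathbf Y_i)\mid\mathcal S_{i-1})=\Psi_2(\mathbf X_i),\quad \mathbb E(|\psi(\mathbf Y_i)|^j\mid\mathcal S_{i-1})\le j!L^j,$$
where $\|m\|_{C^\ell}\le L$ and $\Psi_2$ is continuous.

**(D$_\alpha$)** For every multi-index $\mathbf t\le\mathbf s$,
$$\sup_{\mathbf x}\Big(\sum_{i\ge1}\|\mathcal P_1D^{\mathbf t}f_i(\mathbf x)\|_2^\alpha\Big)^{1/\alpha}\le L .$$

**(I$_w$)** Any $w$ of the pairs $(\mathbf X_i,\mathbf Y_i)$ are independent.

For $1\le\alpha\le\infty$, let $\mathcal M_\alpha$ be the class of stationary ergodic processes that satisfy (A.1), (A.2) and (D$_\alpha$). For $\alpha=\infty$ the sum is read as a supremum, and the condition follows from (A.1). For an integer $w\ge2$, let $\mathcal I_w$ be the class defined in the same way with (I$_w$) in place of (D$_\alpha$).

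The letter $\mathcal C$ denotes any one of these classes. We put $u=1$ for $\mathcal M_\alpha$ and $u=\lfloor w/2\rfloor$ for $\mathcal I_w$. Throughout, $L$ is fixed and exceeds a constant that depends only on $p,\mathbf s,k,\psi$. The constants $c,C>0$, and those implied by $\asymp$, may depend on $p,\mathbf s,k,\psi,K,L$. They may also depend on $\alpha$ or $w$ unless we say otherwise.

### 3.1 Comments on the conditions

Condition (A.1) is a uniform version of (C.1) and (C.4) in BCD. It also implies their (C.2), namely
$$\bar f_n(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x)\to f(\mathbf x)\quad\text{almost surely and in }L^2. \tag{1}$$
Indeed, the ergodic theorem and the strong law for bounded martingale differences give $\int_B\bar f_n\to\int_Bf$ for each ball $B$, and the functions $\bar f_n$ are uniformly bounded and Lipschitz. Condition (A.2) plays the role of their (R.1), and is trivial for $\psi\equiv1$.

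Condition (D$_2$) with $\mathbf t=\mathbf s$ is their (C.5). The lower orders $\mathbf t$ are used only when $m$ is not constant. For $i\ge2$, the function $\mathcal P_1f_i$ is the conditional density of $\mathbf X_i$ given $(\mathbf X_1,\mathbf Y_1)$, minus $f$. Hence (D$_\alpha$) concerns pairs only, and all its terms vanish on $\mathcal I_w$.

BCD attribute (C.5) to work of Wu, in which the filtration contains the infinite past. If (C.5) is read in that way, it imposes nothing. By stationarity, its terms are the squared norms of mutually orthogonal projections of the single bounded variable $D^{\mathbf s}f_1(\mathbf x)$. All our examples satisfy (A.1) and (A.2) for this larger filtration too, so the lower bounds for $\mathcal M_\infty$ apply to this second reading.

### 3.2 Minimax deviation probabilities and rates

Define
$$\Pi_n(\delta)=\begin{cases}(n\delta^{2k+\nu})^{-1}+n^{-1/\alpha}\,\delta^{-2k-\nu/2}&\text{if }\mathcal C=\mathcal M_\alpha,\\[2pt] (n\delta^{2k+\nu})^{-u}&\text{if }\mathcal C=\mathcal I_w.\end{cases}$$

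**Theorem 1.** *There is $\varepsilon_0>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\inf_{T_n}\sup_{\mathcal C}\mathbb P(|T_n-\theta|_0\ge\varepsilon)\asymp\min\{1,\Pi_n(\varepsilon^{1/k})\},$$
$$\inf_{T_n}\sup_{\mathcal C}\mathbb P(|T_n-\theta|_\infty\ge\varepsilon)\asymp\min\{1,\varepsilon^{-p/k}\,\Pi_n(\varepsilon^{1/k})\}.$$

Let $\varepsilon_{n,\star}=n^{-k/d_\star}$, with $d_\star$ given by the following table. On $\mathcal M_\infty$ this means $\varepsilon_{n,\star}=1$.

| Class | $d_0=d_2$ | $d_\infty$ |
|---|---|---|
| $\mathcal M_\alpha$ | $\max\{2k+\nu,\ \alpha(2k+\nu/2)\}$ | $\max\{2k+\nu+p,\ \alpha(2k+\nu/2+p)\}$ |
| $\mathcal M_2$ | $4k+\nu$ | $4k+\nu+2p$ |
| $\mathcal I_w$ | $2k+\nu$ | $2k+\nu+p/u$ |

**Theorem 2.** *For each class $\mathcal C$ and each $\star\in\{0,2,\infty\}$,*
$$\inf_{T_n}\sup_{\mathcal C}\mathbb E|T_n-\theta|_\star^2\asymp\varepsilon_{n,\star}^2 .$$
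*The estimator $\widehat\theta_{n,b}$ with $b=n^{-1/(2k+\nu)}$ attains all these rates.*

Thus the classical pointwise and integrated rates hold on $\mathcal M_\alpha$ if and only if
$$\alpha\le\frac{4k+2\nu}{4k+\nu}.$$
This threshold lies strictly between 1 and 2, and increases with the order of the derivative. A related insensitivity of the bandwidth to dependence is known under long memory; see Hall et al. (1995).

### 3.3 The degree of independence needed for the uniform rate

**Theorem 3.** *Let $n\ge3$ and $1\le u=\lfloor w/2\rfloor\le\log n$. With constants that do not depend on $w$,*
$$\inf_{T_n}\sup_{\mathcal I_w}\mathbb E|T_n-\theta|_\infty^2\asymp\Big(\frac un\Big)^{2k/(2k+\nu+p/u)} .$$
*Consequently, the uniform rate $(\log n/n)^{k/(2k+\nu)}$ is attainable over $\mathcal I_{w_n}$ if and only if $\liminf w_n/\log n>0$.*

For pairwise independent data, the exponent is the one that independent data would give in dimension $2p$.

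### 3.4 Lower bounds along a single process

The least favourable process in a minimax bound may change with $n$, whereas the statements of BCD concern a fixed process. The next result covers that situation.

**Theorem 4.** *Fix $\mathcal C$ and $\star$. Let $(T_n)$ be any sequence of estimators, let $\mathcal N$ be an infinite set of sample sizes, and let $\eta_n\to0$ along $\mathcal N$. There is a process in $\mathcal C$ for which*
$$\limsup_{n\in\mathcal N}\mathbb P\big(|T_n-\theta|_\star\ge\eta_n\varepsilon_{n,\star}\big)\ge c>0 .$$

**Remark 1.** For $\mathcal C\ne\mathcal M_\infty$, the exponent $k/d_\infty$ is also the right one for almost sure uniform convergence. Theorem 4 excludes a larger exponent. Conversely, apply Theorem 1 with $n=2^j$ and $\varepsilon=\varepsilon_{n,\infty}\log n$, and keep the estimator unchanged between consecutive powers of two. The error probabilities are $O(j^{-2})$, so the error is $O(\varepsilon_{n,\infty}\log n)$ almost surely.

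### 3.5 Asymptotic distribution

**Theorem 5.** *Let $b_n\to0$ and $nb_n^p\to\infty$. Put*
$$v_n=nb_n^\nu\,\varepsilon_{n,0}^2,\qquad Z_n=\sqrt{nb_n^\nu}\,\big(\widehat\theta_{n,b_n}(\mathbf x_0)-\theta(\mathbf x_0)\big).$$

*(i) If $v_n\to0$, then for every process in $\mathcal C$, $Z_n$ converges in law to $N\big(0,\Psi_2(\mathbf x_0)f(\mathbf x_0)\int(D^{\mathbf s}K)^2\big)$.*

*(ii) If $(v_n)$ is unbounded, then for some process in $\mathcal C$ the sequence $(Z_n)$ is not tight.*

In particular, under (A.1) and (A.2), pairwise independence suffices for the normality of undersmoothed estimators, although it does not suffice for the classical uniform rate.

## 4 Application to the results of BCD

Take $\psi\equiv1$, $k=2$, and let $K$ be a smooth symmetric probability density. Our examples in $\mathcal M_2$ can then be given independent Gaussian responses, and they satisfy (C.1)–(C.5) and (R.1) of BCD under both readings of the filtration.

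Choose $b_n=n^{-1/(4+\nu)}/\log n$. The bias is $O(b_n^2)$. Each of Theorems 1–5 of BCD would therefore give an error of order at most $n^{-2/(4+\nu)}$, up to logarithms, in one of our three losses. This contradicts Theorem 4. None of those five statements holds as written, even for $\mathbf s=\mathbf 0$.

The step at fault is their Lemma 2, which derives a bound of order $n$ for $\operatorname{Var}\sum_{i\le n}D^{\mathbf s}f_i(\mathbf x)$ from (C.5). The usual argument for such a bound needs the norms themselves to be summable, for a filtration that contains the infinite past.

As an illustration, consider the first derivative of a univariate density, with $k=2$. The classical rate is $n^{-2/7}$.

- On $\mathcal M_2$ the optimal rate is $n^{-2/11}$ at a point and in $L^2$, and $n^{-2/13}$ uniformly.
- On $\mathcal M_2$ the normal limit holds for $n^{-1}\ll b_n\ll n^{-7/33}$, and it fails for some process when $b_n\gg n^{-7/33}$.
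- Under pairwise independence the optimal uniform rate is $n^{-1/4}$.

## 5 Concluding remarks

Smooth conditional densities, together with any fixed degree of independence, do not yield the classical uniform rate. They do allow a single bandwidth to be optimal over all the classes considered here, and they give normality in the range of Theorem 5.

We have not settled the case of Theorem 5 in which $(v_n)$ is bounded but does not tend to zero, nor the logarithmic factor in Remark 1. Our lower bounds concern $D^{\mathbf s}(mf)$. They say nothing about $D^{\mathbf s}m$, since $m$ is constant in the examples.

## 6 Mathematical developments

### 6.1 Upper bounds

Let $F_b=\widehat\theta_{n,b}-\mathbb E\widehat\theta_{n,b}$. Let $U_b$ be obtained from $\widehat\theta_{n,b}$ by subtracting from the $i$th summand its conditional expectation given $\mathcal G_{i-1}$. With $K_b=b^{-p}K(\cdot/b)$, integration by parts gives
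$$\mathbb E\widehat\theta_{n,b}=K_b*\theta,\qquad \widehat\theta_{n,b}=U_b+K_b*\bar\theta_n,\qquad\bar\theta_n=D^{\mathbf s}(m\bar f_n).$$
The second identity is the martingale decomposition used by Wu and Mielniczuk (2002) and by BCD. Both $\theta$ and $\bar\theta_n$ are bounded in $C^k$. By Taylor's formula there is $C_1\ge1$ such that
$$|\widehat\theta_{n,b}-\theta-F_b|_\infty\le C_1b^k,\qquad|\widehat\theta_{n,b}-\bar\theta_n-U_b|_\infty\le C_1b^k. \tag{2}$$

**Lemma 1.** *Let $0<b\le1$ and $nb^p\ge1$. The following bounds hold uniformly in $\mathbf x$.*

*(i) On $\mathcal M_\alpha$, $\|F_b(\mathbf x)\|_2\le Cb^k\,\Pi_n(b)^{1/2}$.*

*(ii) On $\mathcal I_w$, with $C$ independent of $w$,*
$$\|F_b(\mathbf x)\|_{2u}\le C\Big(\frac u{nb^\nu}\Big)^{1/2}\Big\{1+\Big(\frac u{nb^p}\Big)^{1/2}\Big\}.$$

*(iii) On every class, $\|U_b(\mathbf x)\|_j\le C_j(nb^\nu)^{-1/2}$ for $j\ge2$.*

*Each of these $L^j$ bounds holds for the supremum over $\mathbf J$ after multiplication by $Cb^{-p/j}$, with $C$ independent of $j$ and $w$.*

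*Proof.* We prove (i)–(iii) with $K$ replaced by any fixed $C^\infty$ function $H$ supported in $[-1,1]^p$. Put $\xi_i=\psi(\mathbf Y_i)(D^{\mathbf s}H)((\mathbf x-\mathbf X_i)/b)$. By (A.1) and (A.2),
$$\mathbb E(|\xi_i|^j\mid\mathcal G_{i-1})\le j!\,C^jb^p,\qquad j\ge2. \tag{3}$$

(i) For $i\ge2$,
$$\mathbb E(\xi_i\mid\mathcal G_{i-1})=b^{|\mathbf s|}\int H\Big(\frac{\mathbf x-\mathbf y}b\Big)D^{\mathbf s}(mf_i)(\mathbf y)\,d\mathbf y .$$
Apply $\mathcal P_1$ and use the Leibniz rule, Minkowski's inequality, Hölder's inequality and (D$_\alpha$). This gives
$$\sum_{i=2}^n\|\mathcal P_1\xi_i\|_2\le Cb^{p+|\mathbf s|}n^{1-1/\alpha}.$$
Since $|\operatorname{Cov}(\xi_1,\xi_i)|\le\|\xi_1\|_2\|\mathcal P_1\xi_i\|_2$, stationarity yields
$$\operatorname{Var}\sum_{i=1}^n\xi_i\le C\big(nb^p+n^{2-1/\alpha}b^{|\mathbf s|+3p/2}\big).$$
It remains to divide by $n^2b^{2p+2|\mathbf s|}$.

(ii) Since $2u\le w$, the moment of order $2u$ of $\sum(\xi_i-\mathbb E\xi_i)$ is the same as for independent summands. By (3) and the moment form of Bernstein's inequality (Boucheron et al. 2013, Theorems 2.3 and 2.10), the $L^{2u}$ norm of this sum is at most $C(\sqrt{unb^p}+u)$.

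(iii) By (3) and Rosenthal's inequality for martingales (Hall and Heyde 1980, Theorem 2.12), the $j$th absolute moment of $\sum\{\xi_i-\mathbb E(\xi_i\mid\mathcal G_{i-1})\}$ is at most $C_j\{(nb^p)^{j/2}+nb^p\}$.

For the last assertion, note that a smooth function $F$ on a cube $Q$ of side $b$ satisfies
$$\sup_Q|F|\le\sum_{\mathbf v\in\{0,1\}^p}b^{-p}\int_Q|b^{|\mathbf v|}D^{\mathbf v}F| .$$
This follows by applying the one-dimensional inequality in each coordinate. The functions $b^{|\mathbf v|}D^{\mathbf v}F_b$ and $b^{|\mathbf v|}D^{\mathbf v}U_b$ are the ones treated above, with $H=D^{\mathbf v}K$. Use Minkowski's inequality on each of at most $(2/b)^p$ cubes covering $\mathbf J$, and add the $j$th moments. □

For a fixed class, and $b$ as in Lemma 1, we obtain
$$\sup_{\mathbf x}\mathbb E|F_b(\mathbf x)|^{2u}\le Cb^{2ku}\,\Pi_n(b),\qquad\mathbb E|F_b|_\infty^{2u}\le Cb^{2ku-p}\,\Pi_n(b). \tag{4}$$

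**Upper bounds in Theorem 1.** Let $\varepsilon\le1$ and take $b=(\varepsilon/(2C_1))^{1/k}$. If $nb^p<1$, then $\Pi_n(b)>1$ and there is nothing to prove. Otherwise apply (2), (4) and Markov's inequality. □

**Upper bounds in Theorem 2.** Put $B=n^{-1/d_\star}$, so that $B^k=\varepsilon_{n,\star}$. By the definition of $d_\star$,
$$1\le\Pi_n(B)\le2\quad(\star=0,2),\qquad 1\le B^{-p}\,\Pi_n(B)\le2\quad(\star=\infty). \tag{5}$$
Hence (4) gives $\mathbb E|F_B|_\star^2\le C\varepsilon_{n,\star}^2$. For $b\le B$, three applications of (2) show that
$$|\widehat\theta_{n,b}-\theta-U_b|_\star\le|F_B|_\star+|U_B|_\star+3C_1B^k. \tag{6}$$

Now take $b=n^{-1/(2k+\nu)}\le B$. For $\star=0,2$, Lemma 1(iii) bounds the $L^2$ norms of $|U_b|_\star$ and $|U_B|_\star$ by $Cb^k\le C\varepsilon_{n,\star}$. For $\star=\infty$ it bounds them by $C_jb^{k-p/j}$. Since $d_\infty>2k+\nu$, this is at most $C\varepsilon_{n,\infty}$ for a large fixed $j$. □

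**Upper bound in Theorem 3.** Put $\delta_*=(u/n)^{1/(2k+\nu+p/u)}\le1$, so that
$$n\delta_*^{2k+\nu}=u\,\delta_*^{-p/u}. \tag{7}$$
In particular $n\delta_*^p\ge u$. By Lemma 1(ii), the $L^{2u}$ norm of $|F_{\delta_*}|_\infty$ is at most
$$C\delta_*^{-p/(2u)}\Big(\frac u{n\delta_*^\nu}\Big)^{1/2}=C\delta_*^k.$$
We conclude by (2). □

### 6.2 Blocks of signs

Let $\beta_\tau$ be the law on $\{-1,1\}^N$ of independent signs with mean $\tau$. Let $\Lambda_\tau$ be the density of $(\beta_\tau+\beta_{-\tau})/2$ with respect to $\beta_0$.

We call a positive function on $\{-1,1\}^N$ *$\tau$-stable* if changing one sign multiplies it by at most $1+4\tau$. Positive combinations of $\tau$-stable functions are $\tau$-stable, and so are the densities of $\beta_{\pm\tau}$ for $\tau\le1/4$. Under a law with a $\tau$-stable density, the conditional mean of one sign given all the others is at most $2\tau$ in absolute value.

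**Lemma 2.** *Let $u\ge1$ be an integer, $0<\tau\le1/4$, $N\tau^2\ge u$ and $0<\pi\le\{u/(1000N\tau^2)\}^u$. There is a law $\mu\ge(\pi/2)\beta_\tau$ on $\{-1,1\}^N$, with a $\tau$-stable density, under which any $2u+1$ signs are independent and fair.*

*Proof.* Norms and expectations in this proof refer to $\beta_0$. Let $\mathcal V$ be the space of multilinear polynomials $P(e)=\sum_SP_S\prod_{i\in S}e_i$ of degree at most $d=2u+1$. For $P\in\mathcal V$,
$$\mathbb E(\Lambda_{2\tau}P)=\sum_{|S|\le2u,\ |S|\text{ even}}P_S(2\tau)^{|S|}.$$
For $y\ge2u$ we have $\sum_{j\le2u}y^j/j!\le(\mathrm ey/(2u))^{2u}$. With $y=4N\tau^2$, the Cauchy–Schwarz inequality therefore gives
$$|\mathbb E(\Lambda_{2\tau}P)|\le(2\mathrm eN\tau^2/u)^u\,\|P\|_2 .$$

Bonami's inequality states that $\|P\|_4\le3^{d/2}\|P\|_2$ (O'Donnell 2014, Chapter 9). Together with $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, it yields $\|P\|_2\le3^d\|P\|_1\le27^u\|P\|_1$. By the Hahn–Banach theorem there is a function $\phi$ such that $\Lambda_{2\tau}-\phi$ is orthogonal to $\mathcal V$ and
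$$\max|\phi|\le(54\mathrm eN\tau^2/u)^u.$$
Thus $\pi\max|\phi|\le1/6$. After averaging over permutations, we may assume that $\phi$ depends only on the number of positive signs.

Let $\mathsf T$ be the averaging operator that flips each sign independently with probability $1/4$. It multiplies a monomial of degree $j$ by $2^{-j}$. Hence $\mathsf T\Lambda_{2\tau}=\Lambda_\tau$, and $\Lambda_\tau-\mathsf T\phi$ is orthogonal to $\mathcal V$. Define
$$\frac{d\mu}{d\beta_0}=\pi\Lambda_\tau+(1-\pi\mathsf T\phi).$$
The second term is at least $5/6$, so $\mu\ge(\pi/2)\beta_\tau$. By orthogonality, $\mu$ is a probability with the same $(2u+1)$-dimensional marginals as $\beta_0$.

It remains to show that the second term is $\tau$-stable. View $\phi$ as a function of the number of positive signs. Changing one sign changes $\mathsf T\phi$ by $\pm\frac12\mathbb E\{\phi(R+1)-\phi(R)\}$, where $R$ is a sum of $N-1$ independent Bernoulli variables with parameters $1/4$ or $3/4$. The law of $R$ is log-concave, hence unimodal, so
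$$\sum_j|\mathbb P(R=j)-\mathbb P(R=j-1)|=2\max_j\mathbb P(R=j).$$
The characteristic function of $R$ has modulus at most $\exp\{-\frac38(N-1)\sin^2(t/2)\}$. Fourier inversion then gives $\max_j\mathbb P(R=j)\le3/\sqrt N\le3\tau$. Therefore $1-\pi\mathsf T\phi$ changes by at most $\tau/2$, which is enough. □

We call this law a block of *type I*. A block of *type II* has density $\pi\Lambda_\tau+1-\pi$, where $0<\pi\le1$. This density is $\tau$-stable, and the law again dominates $(\pi/2)\beta_\tau$. Its signs are fair, and any two of them have covariance $\pi\tau^2$.

### 6.3 Construction of the processes

Fix a compactly supported $C^\infty$ density $\varphi$ that equals a constant $\varphi_0\in(0,1)$ on $[-1,2]^p$. Fix a $C^\infty$ function $g$ supported in $(-\frac12,\frac12)^p$, with $|g|\le1$, $\int g=0$ and $D^{\mathbf s}g(\mathbf 0)\ne0$.

The responses $\mathbf Y_i$ are i.i.d. and independent of everything else. They have a fixed density under which $\psi(\mathbf Y_i)$ is bounded and has mean $m_0\ne0$. Then (A.2) holds and $\theta=m_0D^{\mathbf s}f$.

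**Layers.** A layer is specified by a weight $a\in(0,1]$, a scale $\delta\in(0,1]$ and a sample size $n$. It consists of $M$ disjoint open cubes of side $\delta$. For the pointwise loss, $M=1$ and the cube is centred at $\mathbf x_0$. For the other losses, the cubes lie in $\mathbf J$ and $M=\lfloor1/\delta\rfloor^p\ge(2\delta)^{-p}$. Put
$$\tau=\delta^\ell/4,\qquad z=n\delta^{2k+\nu},\qquad N=16\lceil\delta^{-2\ell}\max(z,u)\rceil .$$
Since $2k+\nu=2\ell+p$, we have $N\ge16n\delta^p$ and $\max(z,u)\le N\tau^2\le2\max(z,u)$.

The layer uses the following block law $\mu$.

- If $\mathcal C=\mathcal M_\alpha$, $z\ge1$ and $n^{-1/\alpha}\delta^{-2k-\nu/2}>1/z$, it is of type II, with $\pi=\min\{1,n^{-1/\alpha}\delta^{-2k-\nu/2}\}$. In this case $N\le32n\delta^p$.
- Otherwise it is of type I, with $\pi=\{u/(2000\max(z,u))\}^u$.

In either case
$$c\min\{1,\Pi_n(\delta)\}\le\pi\le1. \tag{8}$$

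**The process.** Take finitely or countably many layers whose weights sum to at most one. Cubes from different layers may overlap, and are regarded as distinct objects. For a cube $Q$ with centre $\mathbf x_Q$, write $a_Q,\delta_Q,\tau_Q$ for the parameters of its layer, and put
$$g_Q(\mathbf x)=g\big((\mathbf x-\mathbf x_Q)/\delta_Q\big),\qquad\lambda_Q=\varphi_0a_Q\delta_Q^p.$$

Each cube is assigned a *state*, 0 or 1. The states are the unknown parameters. Each cube carries a stationary sequence of signs $(e^Q_j)_{j\in\mathbb Z}$, and these sequences are independent across cubes.

- In state 0, the sequence is a concatenation of independent blocks with law $\mu$, shifted by a uniform phase in $\{0,\dots,N-1\}$.
- In state 1, the blocks have law $\beta_\tau$ instead, so the signs are i.i.d. with mean $\tau$.

Let $(A_i)_{i\in\mathbb Z}$ be i.i.d. labels, independent of the signs. A label equals $Q$ with probability $\lambda_Q$, and equals $\emptyset$ with the remaining probability, which is positive. The successive times with label $Q$ read the successive signs of $Q$, the first positive such time reading $e_1^Q$.

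Given all labels and signs, the $\mathbf X_i$ are independent. If $A_i=Q$ and the sign read is $e$, then $\mathbf X_i$ has density $\delta_Q^{-p}(\mathbb 1_Q+e\,g_Q)$. If $A_i=\emptyset$, its density is proportional to the nonnegative function $\varphi-\varphi_0\sum_Qa_Q\mathbb 1_Q$.

**Lemma 3.** *For every choice of layers and states, the process belongs to $\mathcal C$ and*
$$f=\varphi+\varphi_0\sum_{Q\text{ in state }1}a_Q\tau_Qg_Q. \tag{9}$$
*Conditions (A.1) and (A.2) also hold given the infinite past.*

*Proof.* *Stationarity and ergodicity.* A time shift shifts the labels and at most one sign sequence. This preserves their joint law, so the process is stationary.

Fix a finite set of cubes, and merge all the other cube labels into one symbol. For each retained cube, record its current block and the position last read. Record the current label as well. These records form a stationary finite Markov chain. The chain is irreducible, because every block has positive probability and the cubes can be advanced separately.

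Now erase $\mathbf X_i$ whenever the merged symbol occurs. The resulting process of labels and observations is a function of this chain and of independent i.i.d. noise, so it is ergodic. As the finite set increases, these processes generate increasing shift-invariant $\sigma$-fields which together determine $(\mathbf X_i,\mathbf Y_i)_{i\in\mathbb Z}$. The conditional probability of an invariant event given each of them is constant. By martingale convergence, the event is trivial.

*Conditional densities.* Given the labels, the signs read and the observations up to time 0, the density of $\mathbf X_1$ is
$$\varphi+\varphi_0\sum_Qa_Qt_Qg_Q,\qquad t_Q=\mathbb E(e_1^Q\mid e_j^Q,\ j\le0).$$
Stability gives $|t_Q|\le2\tau_Q=\delta_Q^\ell/2$. The cubes of one layer are disjoint, so a layer of weight $a$ contributes at most $a\|g\|_{C^\ell}$ to the $C^\ell$ norm. Conditioning on less information only replaces the $t_Q$ by conditional expectations. This proves (A.1) for both filtrations, and also (9). Condition (A.2) is immediate.

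*Independence.* If $\mathcal C=\mathcal I_w$, all layers are of type I and $w\le2u+1$. Given the labels, any $w$ observations read distinct signs or no sign. They are therefore conditionally independent, and the conditional law of each depends only on its own label. Since the labels are i.i.d., (I$_w$) follows.

*Projections.* Let $\mathcal C=\mathcal M_\alpha$ with $\alpha<\infty$. For $i\ge2$, the density of $(\mathbf X_1,\mathbf X_i)$ at $(\mathbf y,\mathbf x)$ is
$$f(\mathbf y)f(\mathbf x)+\varphi_0^2\sum_Qa_Q^2\,\Gamma_{Q,i}\,g_Q(\mathbf y)g_Q(\mathbf x).$$
Here $\Gamma_{Q,i}$ is the autocovariance of $e^Q$ at lag $1+R_{Q,i}$, averaged over $R_{Q,i}\sim\mathrm{Bin}(i-2,\lambda_Q)$. It vanishes unless $Q$ is of type II and in state 0. In that case, with the parameters of its layer,
$$0\le\Gamma_{Q,i}\le\pi\tau^2\,\mathbb P(R_{Q,i}<N),\qquad\sum_{i\ge2}\mathbb P(R_{Q,i}<N)=\frac N{\lambda_Q}\le\frac{32n}{\varphi_0a}.$$
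The equality holds because the sum is the mean waiting time for $N$ successes.

Since $f\ge\varphi_0/2$ on the cubes, we have $\|g_Q(\mathbf X_1)/f(\mathbf X_1)\|_2\le C\delta_Q^{p/2}$. For $\mathbf t\le\mathbf s$ it follows that
$$\|\mathcal P_1D^{\mathbf t}f_i(\mathbf x)\|_2\le C\sum_Qa_Q^2\,\Gamma_{Q,i}\,\delta_Q^{p/2-|\mathbf s|}\,\mathbb 1_Q(\mathbf x).$$
Take the $\ell^\alpha$ norm in $i$. By Minkowski's inequality, a layer of type II contributes at most
$$Ca^2\pi\tau^2\delta^{p/2-|\mathbf s|}(n/a)^{1/\alpha}\le Ca\,\pi\,n^{1/\alpha}\delta^{2k+\nu/2}\le Ca,$$
where $C$ depends only on $\varphi$, $g$ and $\mathbf s$. Summing over the layers proves (D$_\alpha$). □

### 6.4 Testing within one layer

Fix a layer with parameters $(a,\delta,n)$.

**Lemma 4.** *Let $\mathcal Q$ be a set of $M'\ge1$ cubes of this layer, and fix the states of all other cubes. Let $\mathbb P_0$ correspond to state 0 throughout $\mathcal Q$. For $Q\in\mathcal Q$, let $\mathbb P_Q$ be obtained from it by switching $Q$ to state 1. For every event $E$ determined by the first $n$ observations,*
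$$\mathbb P_0(E)+\frac1{M'}\sum_{Q\in\mathcal Q}\mathbb P_Q(E^c)\ge\frac18\min\{1,M'\pi\}.$$

*Proof.* Put $\rho=\frac14\min\{\pi,1/M'\}$. Let $n_Q$ be the number of labels equal to $Q$ among $A_1,\dots,A_n$. Since $\mathbb En_Q\le n\delta^p\le N/16$, we have $\mathbb P(n_Q>N/2)\le1/4$.

Condition on the labels. If $n_Q\le N/2$, the signs read from $Q$ lie in a single block with probability at least $1/2$. In state 0, their law therefore dominates $\pi/4\ge\rho$ times their law in state 1. We may thus generate them with the help of a Bernoulli variable $I_Q$ of parameter $\rho$, in such a way that they have the law of state 1 when $I_Q=1$. Do this independently for the cubes of $\mathcal Q$ that are in state 0, and set $I_Q=0$ when $n_Q>N/2$.

The observations are produced from the labels and signs by a rule that does not depend on the states. Let $G_Q$ be the event that $I_{Q'}=0$ for all $Q'\in\mathcal Q\setminus\{Q\}$. Then
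$$\begin{aligned}\mathbb P_0(E)&\ge\sum_{Q\in\mathcal Q}\mathbb P_0\big(E\cap G_Q\cap\{I_Q=1\}\big)\\&=\rho\sum_{Q\in\mathcal Q}\mathbb P_Q\big(E\cap G_Q\cap\{n_Q\le N/2\}\big)\ \ge\ \rho\sum_{Q\in\mathcal Q}\Big(\frac12-\mathbb P_Q(E^c)\Big),\end{aligned}$$
because $\mathbb P_Q(G_Q^c)\le M'\rho\le1/4$. As $\rho\le1/M'$, the quantity in the lemma is at least $M'\rho/2$. □

Put $\kappa=|m_0|\varphi_0|D^{\mathbf s}g(\mathbf 0)|/8$.

**Proposition 1.** *For each loss there is a prior on the states of the layer with the following property. Whatever the other layers and their states, every estimator $T_n$ satisfies*
$$\overline{\mathbb P}\big(|T_n-\theta|_\star\ge\kappa a\delta^k\big)\ge\tfrac1{16}\min\{1,M\pi\}\qquad(\star=0,\infty),$$
$$\overline{\mathbb P}\big(|T_n-\theta|_2\ge c\,a\sqrt\pi\,\delta^k\big)\ge\pi/32,$$
*where $\overline{\mathbb P}$ denotes probability averaged over the prior.*

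*Proof.* By (9), switching $Q$ to state 1 adds $m_0\varphi_0a\tau D^{\mathbf s}g_Q$ to $\theta$. This function has absolute value $2\kappa a\delta^k$ at $\mathbf x_Q\in\mathbf J$, and its $L^2(Q)$ norm equals $ca\delta^{k+p/2}$.

For $\star=0,\infty$, give mass $1/2$ to the configuration with all states 0, whose target we call $\theta_0$. Give mass $1/(2M)$ to each configuration with a single state 1. Apply Lemma 4 to the whole layer and to the event $E=\{|T_n-\theta_0|_\star\ge\kappa a\delta^k\}$. On $E^c$, the loss under each $\mathbb P_Q$ is at least $\kappa a\delta^k$, which proves the first bound.

For $\star=2$ we use Assouad's argument (Tsybakov 2009, Chapter 2), with independent fair states. Guess the state of $Q$ by choosing the one whose target is nearer to $T_n$ in $L^2(Q)$. By Lemma 4 with $M'=1$, each guess is wrong with probability at least $\pi/16$. The proportion of wrong guesses lies in $[0,1]$, so it is at least $\pi/32$ with probability at least $\pi/32$. Each wrong guess contributes at least $ca^2\delta^{2k+p}$ to $|T_n-\theta|_2^2$, and $M\delta^p\ge2^{-p}$. □

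### 6.5 Completion of the proofs

**Lower bounds in Theorem 1.** Let $\varepsilon_0=\min\{1,\kappa\}$. Use a single layer with $a=1$ and $\delta=(\varepsilon/\kappa)^{1/k}$. The result follows from Lemma 3, Proposition 1 and (8). □

**Lower bounds in Theorem 2.** For a layer with $\delta=n^{-1/d_\star}$, relations (5) and (8) give $\pi\ge c$ if $\star=0,2$, and $M\pi\ge c$ if $\star=\infty$. Proposition 1 then yields
$$\overline{\mathbb P}\big(|T_n-\theta|_\star\ge c_1a\,\varepsilon_{n,\star}\big)\ge c_2, \tag{10}$$
where $c_1,c_2>0$ do not depend on $a$, $n$ or the other layers. Take a single layer with $a=1$. □

**Lower bound in Theorem 3.** No constant in this argument depends on $w$. Suppose first that $\delta_*^{-p/u}\ge2000$. Take a single layer with $a=1$ and $\delta=2000^{-1/(2k+\nu)}\delta_*$. By (7), $z=u\delta_*^{-p/u}/2000\ge u$, and so $\pi=\delta_*^p\ge\delta^p$. Hence $M\pi\ge2^{-p}$, and Proposition 1 gives the claim.

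In the remaining case, (7) gives $n\delta_*^{2k+\nu}\le2000\log n$, and the classical argument for independent data suffices. Put $\delta=c_3\delta_*$ and take the corresponding $M$ cubes. If $c_3>0$ is a small enough constant, then
$$M\ge n^{p/(4k+2\nu)}\ge\exp(n\delta^{2k+\nu}).$$
Compare i.i.d. sampling from $\varphi$ with i.i.d. sampling from the $M$ densities $\varphi+\varphi_0\tau g_Q$, where $\tau=\delta^\ell/4$. All these processes lie in $\mathcal I_w$. Under $\varphi$, the $M$ likelihood ratios are uncorrelated, since the $g_Q$ have disjoint supports and integral zero. Each has variance at most $\exp(n\tau^2\delta^p)\le M$.

The uniform mixture of the alternatives thus has chi-square divergence at most one from the null law, and total variation distance at most $1/2$. Each alternative target is at uniform distance at least $2\kappa\delta^k$ from the null target. The minimax risk is therefore at least $c\delta_*^{2k}$.

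For the last assertion, put $t=\log n/u\ge1$. Since $\log(1/\delta_*)\asymp\log n$, relation (7) shows that
$$t^{-1}\mathrm e^{ct}\le\frac{n\delta_*^{2k+\nu}}{\log n}\le t^{-1}\mathrm e^{Ct}.$$
The middle term is bounded exactly when $t$ is bounded. Values $u>\log n$ are covered because $\mathcal I_w$ decreases with $w$. □

**Proof of Theorem 4.** We randomize independently over the scales, as in Antos et al. (2000). Choose $n_1<n_2<\cdots$ in $\mathcal N$ with $\eta_{n_j}\le c_12^{-j}$. Let layer $j$ have weight $2^{-j}$, scale $n_j^{-1/d_\star}$ and sample size $n_j$. Draw the states of the different layers independently from the priors of Proposition 1.

For a configuration $\omega$ of all the states, put
$$p_j(\omega)=\mathbb P_\omega\big(|T_{n_j}-\theta_\omega|_\star\ge\eta_{n_j}\varepsilon_{n_j,\star}\big).$$
Conditioning on the other layers and applying (10), we see that the prior mean of $p_j$ is at least $c_2$. By Fatou's lemma applied to $1-p_j$, the prior mean of $\limsup_jp_j$ is also at least $c_2$. Some $\omega$ therefore satisfies $\limsup_jp_j(\omega)\ge c_2$. The corresponding process belongs to $\mathcal C$ by Lemma 3. □

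**Proof of Theorem 5.** (i) Let $B=n^{-1/d_0}$. Since $\varepsilon_{n,0}\ge n^{-k/(2k+\nu)}$, the condition $v_n\to0$ forces $b_n=o(n^{-1/(2k+\nu)})$. So $b_n\le B$ for large $n$. By (6) and the bounds on $F_B$ and $U_B$ obtained with it,
$$Z_n=\sqrt{nb_n^\nu}\,U_{b_n}(\mathbf x_0)+O_{\mathbb P}(\sqrt{v_n}).$$
The first term is a sum of martingale differences. The sum of their conditional variances equals
$$\int(D^{\mathbf s}K)^2(\mathbf v)\,(\Psi_2\bar f_n)(\mathbf x_0-b_n\mathbf v)\,d\mathbf v+O(b_n^p).$$
By (1), the uniform Lipschitz bound on $\bar f_n$ and the continuity of $\Psi_2$, this converges almost surely to the stated variance. By (3), the sum of the third absolute moments is $O((nb_n^p)^{-1/2})$, which tends to zero. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives the result.

(ii) Let $\mathcal N$ be a set along which $v_n\to\infty$. Apply Theorem 4 to $T_n=\widehat\theta_{n,b_n}$, with $\star=0$ and $\eta_n=v_n^{-1/4}$. For the resulting process, $\limsup_{n\in\mathcal N}\mathbb P(|Z_n|\ge v_n^{1/4})>0$, so $(Z_n)$ is not tight. □

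## References

Antos, A., Györfi, L., Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference, 83*, 91–100.

Benjamini, I., Gurel-Gurevich, O., Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Bouzebda, S., Chaouch, M., Didi Biha, S. (2022). Asymptotics for function derivatives estimators based on stationary and ergodic discrete time processes. *Annals of the Institute of Statistical Mathematics, 74*, 737–771.

Bradley, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. *Probability Theory and Related Fields, 81*, 1–10.

Bradley, R. C., Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications, 119*, 3300–3318.

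Bun, M., Steinke, T. (2015). Weighted polynomial approximations: Limits for learning and pseudorandomness. *Proceedings of APPROX/RANDOM 2015*.

Castellana, J. V., Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications, 21*, 179–193.

Derksen, H., Ivanov, P., Lee, C. H., Viola, E. (2024). Pseudorandomness, symmetry, smoothing: I. *Proceedings of the Computational Complexity Conference 2024*.

Hall, P., Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. *Probability Theory and Related Fields, 87*, 253–274.

Hall, P., Heyde, C. C. (1980). *Martingale limit theory and its application*. New York: Academic Press.

Hall, P., Lahiri, S. N., Truong, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *The Annals of Statistics, 23*, 2241–2263.

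Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory, 24*, 726–748.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics, 23*, 439–448.

Johannes, J., Subba Rao, S. (2007). Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

Khas'minskii, R. Z. (1978). A lower bound on the risks of non-parametric estimates of densities in the uniform metric. *Theory of Probability and Its Applications, 23*, 794–798.

Knudsen, M. B. T., Stöckel, M. (2015). Quicksort, largest bucket, and min-wise hashing with limited independence. *Proceedings of the European Symposium on Algorithms 2015*.

Liu, W., Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *The Annals of Statistics, 38*, 2388–2421.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge: Cambridge University Press.

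O'Donnell, R., Zhao, Y. (2018). On closeness to $k$-wise uniformity. *Proceedings of APPROX/RANDOM 2018*.

Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *The Annals of Mathematical Statistics, 40*, 1187–1195.

Silverman, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *The Annals of Statistics, 6*, 177–184.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics, 8*, 1348–1360.

Stone, C. J. (1983). Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In *Recent advances in statistics* (pp. 393–406). New York: Academic Press.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Wu, W. B., Huang, Y., Huang, Y. (2010). Kernel estimation for time series: An asymptotic theory. *Stochastic Processes and their Applications, 120*, 2412–2431.

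Wu, W. B., Mielniczuk, J. (2002). Kernel density estimation for linear processes. *The Annals of Statistics, 30*, 1441–1459.
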